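# On the optimal memory of nonlinear generalized conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Summary.** The nonlinear generalized conjugate gradient method of Axelsson and Chronopoulos minimizes the Euclidean residual norm exactly over its last $t$ search directions. We study its worst case, over all dimensions, for strongly monotone systems with bounded first and second derivatives. Let $\kappa$ be the ratio of the Lipschitz and monotonicity constants, and fix a bound $h$ on the dimensionless nonlinearity. With two or three directions whose span contains the last two residuals, the method halves the residual in $O(\kappa)$ iterations, which is the optimal order. With unlimited memory it needs order $\kappa^2$ iterations once $h$ exceeds an absolute constant. If the search space is spanned by the last $t\ge2$ residuals and $h$ is large enough, depending on $t$, the exponent of $\kappa$ is exactly $\max\{1,\,2-2/\lceil t/2\rceil\}$. A Levenberg–Marquardt term restores the order $\kappa$ for long memories.

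*Mathematics Subject Classification:* 65H10; 65F10

## 1. Introduction

We consider a system of equations
$$F(\xi)=0,$$
where $F:\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable and, for all $\xi$ and $v$,
$$(F'(\xi)v,v)\ge\delta_1\|v\|^2,\qquad \|F'(\xi)\|\le\delta_2,\qquad \|F''(\xi)\|\le\delta_3. \tag{1}$$
Here $\delta_1>0$ and the norm is Euclidean. The Jacobian need not be symmetric.

Axelsson and Chronopoulos [2] extended the generalized conjugate gradient method (GCG) of [1] to such systems. Their method, denoted here by NGCG$(s,t)$, orthogonalizes each residual $p^k=F(\xi^k)$ against $s$ earlier directions. It then minimizes $\|F\|$ over the last $t$ directions. With
$$r_k=\|p^k\|,\qquad \kappa=\delta_2/\delta_1,\qquad h_k=\delta_3r_k/\delta_1^2,$$
their global convergence estimate reads $r_{k+1}^2\le\bigl(1-(\kappa^2+h_k)^{-1}\bigr)r_k^2$. The number $h_k$ is a Kantorovich-type measure of nonlinearity.

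This estimate comes from a single steepest descent step, as does its linear predecessor [5]. It gives order $\kappa^2$ iterations per digit and shows no benefit from storing directions. For linear systems, untruncated GCG is equivalent to GMRES, and order $\kappa$ iterations suffice [3]. The purpose of a nonlinear GCG method is to retain this acceleration, and we ask whether it does.

The order $\kappa$ is attained for nonlinear systems by extragradient-type methods [13, 14]. For methods that minimize the residual, such as nonlinear GMRES [15], Anderson acceleration and nonlinear truncated GCR [9], the available analyses are local or involve the gain observed in each minimization; see, for instance, [10, 12]. We know of no global a priori bound for NGCG that improves the order $\kappa^2$.

Define the *halving time* $N_{s,t}(\kappa,h)$ as the supremum of all $\ell$ such that some run of NGCG$(s,t)$ has $r_{k+\ell}>r_k/2$ for some $k$. The supremum is over all dimensions, all $F$ satisfying (1) with $\delta_2/\delta_1\le\kappa$, and all starting points with $h_0\le h$. For finite $t\ge2$ put
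$$\gamma_t=\max\Bigl\{1,\;2-\frac{2}{\lceil t/2\rceil}\Bigr\}.$$

**Theorem 1.1.** *The following hold for all sufficiently large $\kappa$.*

*(a) Let $t$ be finite, $0\le s\le t-2$ and $h\ge0$. Then $N_{s,t}(\kappa,h)\le C_{t,h}\,\kappa^{\gamma_t}$, with an additional factor $\log\kappa$ if $t\ge4$ is even.*

*(b) Always $N_{s,t}(\kappa,h)\ge c\kappa$. For each finite $t\ge5$ there are $h_t^*$ and $c_t>0$ such that $N_{0,t}(\kappa,h)\ge c_t\kappa^{\gamma_t}$ for $h\ge h_t^*$.*

*(c) The untruncated method has $N_{s,\infty}(\kappa,h)\le C\kappa$ for $h\le1/2$. There is an absolute constant $h^*$ such that $c\kappa^2\le N_{s,\infty}(\kappa,h)\le2\kappa^2$ for $h\ge h^*$.*

For $s=0$ and sufficiently large fixed $h$, the exact exponents are therefore as follows. The first column is the classical rate of steepest descent.

| memory $t$ | 1 | 2, 3, 4 | 5, 6 | 7, 8 | 9, 10 | $\infty$ |
|---|---|---|---|---|---|---|
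| exponent of $\kappa$ | 2 | 1 | 4/3 | 3/2 | 8/5 | 2 |

Thus NGCG with a short memory is globally accelerated, without any knowledge of the constants in (1). In the worst case a longer memory gradually destroys the acceleration.

The mechanism is the following. If a step makes little progress on a linear problem, two consecutive residuals are close, and their difference is a very good direction. On a nonlinear problem the residual may turn without becoming shorter. This requires a step in a *soft* direction, one on which the Jacobian is of order $\delta_1$ rather than $\delta_2$. A long memory can assemble soft directions by cancellation. A short memory cannot do so without making rapid progress.

There are related results on memory. Embree [6] exhibited linear systems on which GMRES with a longer restart cycle is slower. For smooth convex minimization, exact minimization over all previous gradients is worst-case optimal [4]. Kuruzov, Dorofeev and Gasnikov [11] show that certain subspace methods for strongly convex minimization fail to accelerate when their aggregated directions forget too slowly. Our lower bounds first prescribe a run and then construct a problem producing it, a strategy familiar from [8].

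In Sect. 2, we state the method and prove acceleration for $h_k<1$. In Sect. 3, we prove the global upper bounds. In Sect. 4, we construct the slow examples. In Sect. 5, we give a regularized method that is accelerated for long memories as well.

## 2. Nonlinear GCG

Let $0\le s<t<\infty$, or let $t=\infty$ and $s$ be arbitrary. Let $P_k$ denote the orthogonal projection onto the span of the last $\min(k,s)$ directions preceding $d^k$. The following is Algorithm 2.1 of [2] with the Euclidean inner product. We also allow $s=0$.

> **Algorithm 2.1** NGCG$(s,t)$
>
> Choose $\xi^0$
>
> **For** $k=0,1,\dots$ **until** convergence **do**
> 1. $p^k=F(\xi^k)$ and $d^k=-p^k+P_kp^k$
> 2. $V_k=\operatorname{span}\{d^j:\ j\ge0,\ k-t<j\le k\}$
> 3. Let $\xi^{k+1}$ be a global minimizer of $\|F\|$ on $\xi^k+V_k$
>
> **EndFor**

If $s=0$, then $V_k$ is spanned by the last $t$ residuals. If $t=\infty$, it is spanned by all residuals, whatever $s$ is.

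**Notation.** In Sects. 2, 3 and 5 we divide $F$ by $\delta_1$, so that $\delta_1=1$, $\delta_2=\kappa$ and $h_k=\delta_3r_k$. Then $\|F(x)-F(y)\|\ge\|x-y\|$. Hence the minimizers exist, $F$ has a unique zero $\xi^*$, and $\|\xi^k-\xi^*\|\le r_k$. We assume that the residuals are nonzero and write
$$A_k=F'(\xi^k),\quad u^k=\xi^{k+1}-\xi^k,\quad w^k=p^{k+1}-p^k,\quad \Delta_k=2(1-r_{k+1}/r_k).$$
Note that $r_k^2-r_{k+1}^2\le\Delta_kr_k^2$ and $\|u^k\|\le\|w^k\|$.

With $V_{-1}=\{0\}$, the algorithm gives $\|d^k\|\le r_k$, $p^k\in V_k$, $p^k+d^k\in V_{k-1}$, and
$$(p^k,A_kv)=0\qquad\text{for } v\in V_{k-1}. \tag{2}$$
The condition $t\ge s+2$, which we regard as satisfied when $t=\infty$, ensures that also $p^k\in V_{k+1}$. It asks for one more direction than the choice $t=s+1$ suggested in [2].

We first recall the standard one-step bound.

**Lemma 2.1.** *We have $r_{k+1}^2\le(1-\kappa^{-2})r_k^2$. In particular, $N_{s,t}(\kappa,h)\le2\kappa^2$.*

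*Proof.* Write $F(\xi^k-\alpha p^k)=(I-\alpha\bar A)p^k$, where $\bar A$ is an average of Jacobians. The squared norm is at most $(1-2\alpha+\alpha^2\kappa^2)r_k^2$. Take $\alpha=\kappa^{-2}$. □

For $t=1$, equality holds when $F$ is linear with matrix $I+\sqrt{\kappa^2-1}\,J$, where $J$ rotates the plane by a right angle.

**Lemma 2.2.** *For every $v\in V_k$,*
$$(p^k,A_kv)^2\le\Delta_kr_k^2\bigl(\|A_kv\|^2+h_k\|v\|^2\bigr). \tag{3}$$
*Moreover,*
$$\|w^k\|^2\le\Delta_kr_k^2+h_k\|u^k\|^2, \tag{4}$$
*and, if $t\ge s+2$,*
$$r_{k+1}^2\le\Delta_{k+1}(\kappa^2+h_k)\|w^k\|^2. \tag{5}$$

*Proof.* Taylor's formula and the inequality $a\le r_k+(a^2-r_k^2)/(2r_k)$ give
$$r_{k+1}\le\|p^k+\alpha A_kv\|+\tfrac12\delta_3\alpha^2\|v\|^2\le r_k+\frac{\alpha(p^k,A_kv)}{r_k}+\frac{\alpha^2}{2r_k}\bigl(\|A_kv\|^2+h_k\|v\|^2\bigr).$$
Minimizing over $\alpha$ proves (3).

Next,
$$\|w^k\|^2=r_k^2-r_{k+1}^2+2(p^{k+1},w^k),\qquad \|w^k-A_{k+1}u^k\|\le\tfrac12\delta_3\|u^k\|^2. \tag{6}$$
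Since $(p^{k+1},A_{k+1}u^k)=0$ by (2), this proves (4).

Finally, if $t\ge s+2$, then $w^k\in V_{k+1}$. By (2),
$$(p^{k+1},A_{k+1}w^k)=(p^{k+1},A_{k+1}p^{k+1})\ge r_{k+1}^2.$$
Inserting $v=w^k$ in (3) at step $k+1$ gives (5). □

The following theorem shows that every sufficiently long memory accelerates when $h_k<1$.

**Theorem 2.1.** *If $t\ge s+2$ and $h_k<1$, then*
$$r_{k+2}\le\Bigl(1+\frac1\kappa\sqrt{\frac{1-h_k}{2}}\Bigr)^{-1}r_k .$$

*Proof.* By (4), $(1-h_k)\|w^k\|^2\le\Delta_kr_k^2$. Put $q_1=r_{k+1}/r_k$ and $q_2=r_{k+2}/r_{k+1}$. Then (5) gives
$$4(1-q_1)(1-q_2)\ge q_1^2\,\frac{1-h_k}{2\kappa^2}.$$
The assertion follows from
$$\frac1{q_1q_2}-1\ge\frac{(1-q_1)+(1-q_2)}{q_1}\ge\frac{2\sqrt{(1-q_1)(1-q_2)}}{q_1}.\qquad\square$$

## 3. Global acceleration with a short memory

We need a lemma on volumes. For vectors $y_j$ in an inner product space, let $\operatorname{vol}J$ be the volume of the parallelepiped spanned by $\{y_j:j\in J\}$, with $\operatorname{vol}\emptyset=1$.

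**Lemma 3.1.** *Let $y_1,\dots,y_\ell$ have norm at most one, and let $\vartheta>0$, $0<\eta<1$ and $m=\lceil t/2\rceil$. Assume that*

*(i) each $y_j$ has distance at least $\vartheta$ from $\operatorname{span}\{y_i:\ i\ge1,\ j-t<i<j\}$;*

*(ii) among any $t$ consecutive vectors, one has distance at most $\eta$ from the span of the other $t-1$.*

*If $\ell\ge2t$, then $\vartheta^{t+1}\le\eta^2$. If $\ell\ge t(1+\lceil\log_2(1/\eta)\rceil)$, then $\vartheta^m\le2\eta$.*

*Proof.* Let $J=\{a+1,\dots,a+t\}$, and let $b=a+\nu$ be an index supplied by (ii). Let $J_-$ and $J_+$ consist of the indices of $J$ below and above $b$. Put $J'=\{b+1,\dots,b+t\}$. By (i), (ii) and the submultiplicativity of volume,
$$\vartheta^{t-\nu+1}\operatorname{vol}J_-\le\operatorname{vol}J\le\eta\operatorname{vol}J_-\operatorname{vol}J_+,\qquad \vartheta^\nu\operatorname{vol}J_+\le\operatorname{vol}J'\le\eta .$$
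Since $\operatorname{vol}J_->0$, we obtain $\vartheta^{t-\nu+1}\le\eta\operatorname{vol}J_+$, and hence $\vartheta^{t+1}\le\eta^2$.

Suppose now that $\vartheta^m>2\eta$. Then $\vartheta^{t-\nu+1}\le\eta$ forces $\nu\le t-m\le m$. Therefore
$$\operatorname{vol}J'\ge\vartheta^m\operatorname{vol}J/\eta\ge2\operatorname{vol}J.$$
The first $t$ vectors have volume at least $\vartheta^{2m}>\eta^2$. After $\lceil\log_2(1/\eta)\rceil$ replacements of $J$ by $J'$, the volume exceeds $\eta$. This contradicts (ii). □

**Theorem 3.1.** *Let $s+2\le t<\infty$, $\kappa\ge2$, $H=1+h$ and $m=\lceil t/2\rceil$. With an absolute constant $C$,*
$$N_{s,t}(\kappa,h)\le Ct\,\bigl[\kappa+\kappa^2(H/\kappa)^{4/(t+1)}\bigr], \tag{7}$$
$$N_{s,t}(\kappa,h)\le Ct\log\kappa\,\bigl[\kappa+\kappa^2(H/\kappa)^{2/m}\bigr]. \tag{8}$$

*Proof.* Put $\eta=2tH/\kappa$. If $\eta\ge1/2$, both bounds follow from Lemma 2.1, because $(4t)^{4/t}$ is bounded. Assume $\eta<1/2$, so that $H\le\kappa$.

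Let $A=F'(\xi^*)$, and introduce the inner product norm
$$\|v\|_*^2=\|Av\|^2+H^2\|v\|^2 .$$
All iterates lie in the ball of radius $r_0$ about $\xi^*$, on which $\|F'-A\|\le h$. Hence
$$\|A_jv\|^2+h_j\|v\|^2\le2\|v\|_*^2,\qquad \|v\|_*\le\sqrt2\,\kappa\|v\|. \tag{9}$$

Consider $\ell+1$ consecutive iterations, and let $\Delta$ be the largest of their numbers $\Delta_j$. Suppose that $\Delta\le1/(4\kappa)$. For the first $\ell$ of these iterations put $y_j=d^j/(\sqrt2\,\kappa r_j)$, so that $\|y_j\|_*\le1$. We verify the hypotheses of Lemma 3.1 in the norm $\|\cdot\|_*$.

Let $v\in d^j+\operatorname{span}\{d^i:\ j-t<i<j\}$. Then $v\in V_j$ and $v+p^j\in V_{j-1}$, so (2) gives $(p^j,A_jv)\le-r_j^2$. By (3) and (9), $\|v\|_*\ge r_j/\sqrt{2\Delta}$. Thus (i) holds with
$$\vartheta=\frac1{2\kappa\sqrt\Delta}.$$

Next let $k-t+1,\dots,k$ be among the first $\ell$ iterations. By (5),
$$\|w^k\|^2\ge\frac{r_{k+1}^2}{2\kappa^2\Delta}\ge8\Delta r_{k+1}^2\ge2\Delta r_k^2 .$$
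Then (4) shows that $0<\|w^k\|^2\le2h\|u^k\|^2$. Consequently
$$\|Au^k\|\le\|w^k\|+h\|u^k\|\le2H\|u^k\|,\qquad \|u^k\|_*\le\sqrt5\,H\|u^k\|.$$
So $u^k$ is a soft direction. Write $u^k=\sum_{k-t<j\le k}\tau_jy_j$, and choose $b$ with $|\tau_b|$ maximal. Then $\|u^k\|\le t|\tau_b|/(\sqrt2\,\kappa)$. The distance of $y_b$ from the span of the other $t-1$ vectors is at most $\|u^k\|_*/|\tau_b|\le\eta$. This proves (ii).

With $\ell=2t$, Lemma 3.1 gives $1/\Delta\le4\kappa^2\eta^{4/(t+1)}$. Hence any $2t+1$ consecutive iterations include one with
$$1/\Delta_j\le4\kappa+4\kappa^2\eta^{4/(t+1)}.$$
Since $r_{j+1}=(1-\Delta_j/2)r_j$, this proves (7).

The second part of Lemma 3.1 applies with $\ell\le Ct\log\kappa$ and gives $1/\Delta\le4\kappa^2(2\eta)^{2/m}$. This proves (8) in the same way. □

Estimate (7) gives Theorem 1.1(a) for $t=2$ and for odd $t$. Estimate (8) gives it for even $t\ge4$.

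**Corollary 3.1.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. From any starting point, NGCG$(0,2)$ reaches $r_k\le\varepsilon r_0$ within $C(\kappa\log(1/\varepsilon)+h_0^4)$ iterations. NGCG$(0,3)$ and NGCG$(1,3)$ do so within $C\kappa(\log(1/\varepsilon)+h_0)$ iterations.*

*Proof.* For the iterations from $k$ on, the preceding proof is valid with $h=h_k$. The bracket in (7) is at most $C(\kappa+h_k^4)$ for $t=2$, and at most $C\kappa(1+h_k)$ for $t=3$. Sum over the successive halvings of $r_k$ and $h_k$. □

## 4. Loss of acceleration with a long memory

We begin with the familiar linear lower bound.

**Lemma 4.1.** *For large $\kappa$ and all $s,t,h$, we have $N_{s,t}(\kappa,h)\ge c\kappa$.*

*Proof.* Let $A=\frac{\kappa+1}2I-\frac{\kappa-1}2U$, where $U$ is the forward shift on $\mathbb R^{2M}$. Put $q=\frac{\kappa-1}{\kappa+1}$ and $z_j=q^{-j}$. All entries of $A^Tz$ except the last vanish.

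Take $F(\xi)=A\xi+p^0$, $\xi^0=0$ and $p^0=(z_1,\dots,z_M,0,\dots,0)$. For $k\le M$, the vectors $\xi^k$ and $p^k$ are supported in the first $M+k-1$ and $M+k$ entries, respectively. Hence $(p^k,z)=r_0^2$, and
$$\frac{r_k}{r_0}\ge\frac{\|(z_1,\dots,z_M)\|}{\|(z_1,\dots,z_{M+k})\|}\longrightarrow q^k\qquad(M\to\infty).\qquad\square$$

The nonlinear examples use the following elementary operation. Suppose that the points $x_k$ are at least $2R$ apart. Let $\chi_k$ be translates of a smooth bump function, equal to one near $x_k$ and supported in the ball of radius $R$ about $x_k$. Adding $\sum_k\chi_k(x)c_k$ to a map changes its values at the $x_k$ by $c_k$ and preserves its Jacobians there. The first and second derivatives change by at most $C\max\|c_k\|/R$ and $C\max\|c_k\|/R^2$. We call this *correcting the values*.

The next lemma turns a prescribed sequence into a run of NGCG.

**Lemma 4.2.** *For every $K\ge1$ there is a constant $C$ with the following property. Let $D:X\to X'$ be a bounded linear map between real Hilbert spaces, and put $\|v\|_D^2=\|v\|^2+\|Dv\|^2$. Let $x_k,g_k,a_k\in X$ and $\omega_k>0$ be given for $0\le k\le\ell$. Put $V_k=\operatorname{span}\{g_j:\ j\ge0,\ k-t<j\le k\}$. Assume the following.*

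*(i) $\|x_j-x_k\|\ge1/K$ for $j\ne k$, $\|Dx_k\|\le K$, and $\sum\omega_k\le K$. Also $1\le\|g_0\|\le K$, and $\|g_k\|=1$ for $k\ge1$.*

*(ii) There is a smooth $G:X\to X$ with $G(x_k)=g_k$ that satisfies (1) with constants $1/K,K,K$.*

*(iii) $\|a_k\|\le K$, $(a_k,g_k)\ge1/K$, and $a_k\perp V_{k-1}$.*

*(iv) For $k<\ell$ we have $x_{k+1}-x_k\in V_k$, and each $j\ne k+1$ is of one of two kinds:*

- *far: $\|x-x_j\|_D\ge1/K$ for all $x\in x_k+V_k$;*
- *spent: $j\le k$, and $(a_j,x-x_j)^2\le\omega_j\|x-x_j\|_D^2$ for all $x\in x_k+V_k$.*

*Then $N_{0,t}\bigl(C(1+\|D\|),\,C\bigr)\ge\ell-1$.*

*Proof.* Replace $X$ by the span of the given vectors, $G$ by its orthogonal compression to this span, and $X'$ by $DX$. The hypotheses persist, and both spaces are now finite-dimensional.

*Step 1: prescribing the Jacobians.* Put $\alpha_k=(a_k,g_k)/\|g_k\|^2$ and $n_k=a_k-\alpha_kg_k$. Define $B_k$ by
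$$B_k^T=\alpha_kI+\frac{n_kg_k^T-g_kn_k^T}{\|g_k\|^2}.$$
Then $B_k^Tg_k=a_k$. The symmetric part of $B_k$ is at least $K^{-3}I$, and $\|B_k\|$ is bounded in terms of $K$.

For any $\eta>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$, equal to one near zero and to zero on $[1,\infty)$, with $|r\chi'(r)|\le\eta$. A function that varies slowly in $\log r$ will do. Add to $G$ the map
$$\sum_k\chi(\|x-x_k\|/R)\,(B_k-G'(x_k))(x-x_k).$$
In the $k$th ball, the new Jacobian differs from $(1-\chi)G'(x_k)+\chi B_k$ by at most $KR+\eta\|B_k-G'(x_k)\|$. For small $R$ and $\eta$, the new map therefore satisfies (1) with constants depending only on $K$.

Let $W$ be a large number, to be chosen in terms of $K$, and put
$$\rho_k^2=1-W^{-1}\sum_{j<k}\omega_j\ \ge\ \tfrac12 .$$
Correct the values by $(\rho_k-1)g_k$. The resulting map, again called $G$, satisfies (1) with constants independent of large $W$. It has $G(x_k)=\rho_kg_k$ and $G'(x_k)^Tg_k=a_k$. Taylor's formula gives, with $C_1=C_1(K)$,
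$$\|G(x_j+v)\|^2\ge\rho_j^2-2|(a_j,v)|-C_1\|v\|^2. \tag{10}$$

*Step 2: additional residual components.* Now let $R=1/(5K)$. Let $\chi_j$, with values in $[0,1]$, be translates of a bump function that equal one on the ball $\mathcal B_j$ of radius $R$ about $x_j$ and vanish outside radius $2R$. Define $\Psi:X\to Y:=X'\oplus X\oplus\mathbb R$ by
$$\Psi(x)=\Bigl(W\bigl[Dx-\textstyle\sum_j\chi_j(x)Dx_j\bigr],\ \ W\sum_j\chi_j(x)(x-x_j),\ \ 2\bigl[1-\sum_j\chi_j(x)\bigr]\Bigr).$$
Put $\Phi=\|G\|^2+\|\Psi\|^2$. We claim that, for large $W$, the unique minimizer of $\Phi$ on $x_k+V_k$ is $x_{k+1}$. Its value there is $\rho_{k+1}^2<1$.

Outside the balls $\mathcal B_j$, the second or third component of $\Psi$ has norm at least one, provided $WR\ge2$. For $x=x_j+v\in\mathcal B_j$ we have $\|\Psi(x)\|=W\|v\|_D$. By (10), for large $W$,
$$\Phi(x)\ge\rho_j^2-2|(a_j,v)|+\tfrac12W^2\|v\|_D^2 .$$
Let such an $x$ lie in $x_k+V_k$. There are three cases.

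- If $j=k+1$, then $v\in V_k$ and $(a_j,v)=0$. Hence $\Phi(x)>\rho_{k+1}^2$ unless $v=0$.
- If $j$ is far, then $|(a_j,v)|\le K\|v\|_D$ and $\|v\|_D\ge1/K$. Hence $\Phi(x)\ge1$ for large $W$.
- If $j$ is spent, then $\Phi(x)\ge\rho_j^2-2\omega_j/W^2>\rho_{j+1}^2\ge\rho_{k+1}^2$.

This proves the claim. Fix $W$.

*Step 3: a monotone extension.* Let $Lx=(WDx,0,0)$. The first two derivatives of $\Psi-L$ are bounded by a constant $C_2(K)$. On $X\oplus Y$ define
$$F(x,y)=\bigl(G(x)-L^Ty,\ \Psi(x)+My\bigr).$$
The terms involving $L$ form a skew-symmetric map. Thus, for some $c=c(K)>0$,
$$\bigl(F'(v,v'),(v,v')\bigr)\ge c\|v\|^2-C_2\|v\|\|v'\|+M\|v'\|^2 .$$
For large $M=M(K)$, the map $F$ satisfies (1). Here $\delta_1$ and $\delta_3$ depend only on $K$, and $\delta_2\le C(1+\|D\|)$.

We have $F(x_k,0)=(\rho_kg_k,0)$ and $\|F(x,0)\|^2=\Phi(x)$. By induction, NGCG$(0,t)$ started at $(x_0,0)$ has the iterates $(x_k,0)$ for $k\le\ell$. Finally, $r_0\le K$ and $r_\ell/r_1\ge2^{-1/2}$. □

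**Remark.** The map just constructed is the sum of a skew-symmetric linear map and a nonlinear map whose derivative bounds do not depend on $\|D\|$. Only the linear part grows with $\kappa$ in the examples below.

We first treat the untruncated method.

**Theorem 4.1.** *There are absolute constants $c,h^*>0$ such that $N_{s,\infty}(\kappa,h^*)\ge c\kappa^2$ for all large $\kappa$.*

*Proof.* Let $\lambda$ be large, and let $e_0,e_1,\dots$ be an orthonormal basis of $X$. Split the indices into consecutive blocks $I_0=\{0\},I_1,I_2,\dots$, where $I_i$ has $i$ elements for $i\ge1$. Let $f_i$ be the normalization of $\sum_{n\in I_i}2^{-n}e_n$.

Put $b_n=0$ if $n$ is first in its block, and let the remaining $b_n$ be orthonormal in $X'$. Define
$$De_n=\lambda(b_n-\tfrac12b_{n+1}).$$
Then $Df_i=0$ and $\|D\|\le3\lambda/2$. If $n$ is not first in its block and $v=\sum v_je_j$, then
$$(Dv,b_n)=\lambda(v_n-\tfrac12v_{n-1}). \tag{11}$$

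Put $x_0=g_0=a_0=-e_0$ and $\beta_0=1$. If $k$ is the $j$th element of $I_i$, where $i\ge1$, put
$$z_k=\frac{f_{i-1}+f_{j-1}}{\|f_{i-1}+f_{j-1}\|},\qquad x_k=z_k+\frac{e_{k-1}}{\lambda},\qquad g_k=\frac{z_k+\sigma e_k}{\sqrt{1+\sigma^2}} .$$
Here $\sigma$ is a small absolute constant. The points $x_k$ are more than $1/2$ apart, $\|Dx_k\|\le3/2$, and $\|g_k-x_k\|\le2\sigma+1/\lambda$. So a map $G$ as in (ii) is obtained from the identity by correcting the values.

Since $z_k$ involves only earlier blocks, $V_k=\operatorname{span}\{e_0,\dots,e_k\}$. This space contains $x_k$ and $x_{k+1}$.

For $k\in I_i$ with $i\ge1$, define
$$\begin{aligned}a_k&=e_k-2e_{k+1}, & \beta_k&=1/\lambda &&\text{if $k$ is not last in $I_i$,}\\ a_k&=e_k, & \beta_k&=1/\lambda+2^{-i} &&\text{if $k$ is last in $I_i$.}\end{aligned}$$
Then (iii) holds. Use (11) once in the first case, and iterate it through the block in the second. This gives
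$$|(a_k,v)|\le2\beta_k\|v\|_D\qquad\text{for all } v\in X. \tag{12}$$
Hence every $j\le k$ is spent, with $\omega_j=4\beta_j^2$.

Let $j\ge k+2$ and $n=j-1$, so that $a_n\perp V_k$. If $n$ is not last in its block, then $(a_n,x_j)=1/\lambda$. If $n$ is last in $I_i$, then $z_j=(f_i+f_0)/\sqrt2$, and $(a_n,x_j)\ge1/\lambda+2^{-i}$. In both cases (12) shows that $\|x-x_j\|_D\ge1/2$ for $x\in V_k$. Thus $j$ is far.

For $\ell=\lfloor\lambda^2\rfloor$, the sum $\sum_{k\le\ell}\omega_k$ is bounded by an absolute constant. Lemma 4.2 applies with an absolute $K$. Choose $\lambda$ proportional to $\kappa$. □

With a finite memory, each soft direction must be assembled while the previous one is still in use. Two overlapping tasks thus share $t$ residuals, which explains the number $\lceil t/2\rceil$.

**Theorem 4.2.** *Let $m\ge3$ and $t\in\{2m-1,2m\}$. There are $c_t,h_t^*>0$ such that $N_{0,t}(\kappa,h_t^*)\ge c_t\kappa^{2-2/m}$ for all large $\kappa$.*

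*Proof.* Constants may depend on $t$, but not on the large parameter $\lambda$. Put $\theta=\lambda^{-1/m}$. For $i\ge0$, block $i$ consists of the indices $im+1,\dots,im+m$. Its first index is called a *pivot*. The other positive indices are called *regular*.

*Step 1: a polygonal path.* Let $Z$ be the complex $L^2$ space of a short arc $\{|\zeta|=1,\ |\zeta+1|\le\eta\}$, regarded as a real Hilbert space. Normalize arc length so that the functions
$$f_i=\zeta^i(1-\zeta)$$
have norm one. Let $\Gamma$ be multiplication by $(1-\zeta)/(2-\bar\zeta)$. Then $\|\Gamma-\frac23I\|\le C\eta$. Define
$$z_0=\zeta+\Lambda f_0,\qquad z_{im+j}=\zeta^i-\mu_jf_i,\qquad \mu_1=2,\quad \mu_j=j/m\ \ (2\le j\le m).$$
Here $\eta$ is a small constant and $\Lambda$ a large one.

Since $z_{im+m}=\zeta^{i+1}$, the difference $z_{k+1}-z_k$ is parallel to $f_i$ for $im\le k<im+m$. Also
$$\Gamma z_{im+1}=f_{i+1},\qquad \|\Gamma z_n\|\le\tfrac12\quad(n\text{ regular}).$$
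The inequality follows from $|1-\mu_j(1-\zeta)|\le1$ for $j\ge2$ and $|2\zeta-1|\ge2$ on the arc.

The points $z_k$ are uniformly separated. For nearby blocks, they are distinct polynomials, and only finitely many configurations occur up to multiplication by a power of $\zeta$. For distant blocks, their inner products tend to zero by the Riemann–Lebesgue lemma. The point $z_0$ has distance at least $\Lambda/2$ from all the others.

*Step 2: the residuals.* Let $X=Z\oplus E$, where $E$ has an orthonormal basis $e_n$ indexed by the regular $n$. Put
$$g_0=\tfrac23\Lambda f_0,\qquad g_n=\Gamma z_n+\alpha_ne_n\quad(n\text{ regular}),$$
where $\alpha_n\in[\frac12,1]$ is chosen so that $\|g_n\|=1$. Define the pivot residuals by
$$\sum_{j=1}^m\theta^{j-1}g_{im+j}=f_{i+1}. \tag{13}$$
Thus $g_{im+1}=f_{i+1}+O(\theta)$. When applying Lemma 4.2, we rescale the pivot residuals to unit length. This changes them by $O(\theta)$ and changes no span.

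Let $b_n\in X'$ be orthonormal for regular $n$, and zero otherwise. Put $D=0$ on $Z$ and $De_n=\lambda(b_n-\theta b_{n+1})/\alpha_n$. Then $\|D\|\le4\lambda$ and, by (13),
$$Dg_n=\lambda(b_n-\theta b_{n+1})\qquad\text{for all } n\ge0 .$$

Let $v=\sum\tau_ng_n$ involve at most $2t+1$ consecutive indices, with $\tau_n=0$ elsewhere. At $\theta=0$ the residuals are linearly independent, and only finitely many Gram matrices occur. Hence, for large $\lambda$,
$$|\tau_n|\le C\|v\|. \tag{14}$$
For regular $n$ we have $(Dv,b_n)=\lambda(\tau_n-\theta\tau_{n-1})$. Together with (14) and $\lambda=\theta^{-m}$, this gives
$$|\tau_n|\le C\theta^{m-1}\|v\|_D\quad\text{if } n\ge1 \text{ and either $n$ is last in its block or } \tau_{n+1}=0. \tag{15}$$
In the first case we iterate the identity through the block. In the second, if $n$ is not last, we use it at $n+1$.

Choose $a_k$ in the span of the $g_j$ with $|j-k|\le t$, such that $(a_k,g_j)=\delta_{jk}$ for these $j$. By (14), condition (iii) holds.

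*Step 3: the iterates.* For regular $n=im+j$ put
$$\psi_n^+=\frac1\lambda\sum_{l=im+1}^{n-1}\theta^{l-n}g_l,\qquad \psi_n^-=\frac1\lambda\sum_{l=n}^{im+m}\theta^{l-n}g_l .$$
For all other integers $n$ put $\psi_n^\pm=0$. For regular $n$ we have
$$D\psi_n^\pm=\mp b_n,\qquad \|\psi_n^\pm\|=O(\theta),\qquad \psi_n^++\psi_n^-=\theta^{m+1-j}f_{i+1}.$$
Define
$$x_k=z_k+\sum_{n\le k}\psi_n^++\sum_{n\le k-t}\psi_n^- .$$
The partial sums of the $f_i$ telescope and are bounded. Therefore, uniformly in $k$,
$$x_k=z_k+O(\theta),\qquad Dx_k=-\sum_{k-t<n\le k}b_n . \tag{16}$$

For $im\le k<im+m$ we have $f_i\in V_k$. This follows from (13) and $t\ge2m-1$ if $i\ge1$, and from the choice of $g_0$ if $i=0$. Hence
$$x_{k+1}-x_k=(z_{k+1}-z_k)+\psi_{k+1}^++\psi_{k+1-t}^-\in V_k .$$

To obtain $G$, first correct the value of $\Gamma$ at $z_0$ to $g_0$, using a ball of radius $\Lambda/4$. The derivative changes by at most $C(\eta+1/\Lambda)$, so the resulting map $\tilde\Gamma$ is strongly monotone. Then set
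$$G(z,y)=\Bigl(\tilde\Gamma(z),\ My+\sum_{n\text{ regular}}\chi_n(z)\alpha_ne_n\Bigr),$$
where the $\chi_n$ are bump functions about the $z_n$, of a fixed radius less than half the separation. For a large constant $M$, this map satisfies (1), and $G(x_k)=g_k+O(\theta)$. Correcting the values gives (ii).

*Step 4: condition (iv).* Fix $k$, and let $x\in x_k+V_k$. By (16), $Dx$ is orthogonal to $b_n$ whenever $n\le k-t$ or $n\ge k+2$. So $j$ is far if such an $n$ is regular and satisfies $j-t<n\le j$. Of two consecutive positive indices, at least one is regular.

Suppose first that $j\ge k+2$. The preceding test succeeds with $n=j$ or $n=j-1$, unless $j=k+2=im+1$ is a pivot. In that case
$$x_j-x_{k+1}=-2f_i+\psi_{j-t}^-.$$
Neither $\psi_{j-t}^-$ nor $x-x_{k+1}\in V_k$ involves $g_{im}$. By (13), the coefficient of $g_{im}$ in $x-x_j$ is $2\theta^{m-1}$. Thus $j$ is far by (15).

Suppose next that $j\le k$. If $j\le2t$, then $j$ is spent with $\omega_j=\|a_j\|^2$. For $j>2t$ put $\omega_j=C\theta^{2m-2}$, with a sufficiently large $C$. Then $j=k$ is spent by (15).

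If $2t<j<k$, the test succeeds with $n=j-t+1$ or $n=j-t+2$, unless $j=k-1$ and $k-t=(i-1)m+1$ is a pivot. This leaves two cases.

- If $t=2m-1$, then $k=im+m$ and $x_k-x_j=-f_i/m+\psi_k^+$. The coefficient of $g_{k-t}$ in $x-x_j$ is $-1/m$. So $j$ is far by (14).
- If $t=2m$, then $j=im+m$ is last in its block and $x_k-x_j=-2f_{i+1}\in V_k$. Hence $(a_j,x-x_j)$ is the coefficient of $g_j$ in $x-x_j$. So $j$ is spent by (15).

For $\ell=\lfloor\theta^{2-2m}\rfloor=\lfloor\lambda^{2-2/m}\rfloor$, the sum $\sum_{k\le\ell}\omega_k$ is bounded. Lemma 4.2 applies with $K$ depending only on $t$. Choose $\lambda$ proportional to $\kappa$. □

Lemma 4.1 and Theorem 4.2 prove Theorem 1.1(b). Lemma 2.1 and Theorems 2.1 and 4.1 prove Theorem 1.1(c).

## 5. The regularized NGCG method

The slow runs consist of long steps that barely reduce the residual. Such steps are excluded by a Levenberg–Marquardt term proportional to the residual norm, a choice studied for Newton-type methods in [7]. We replace step 3 of Algorithm 2.1 by
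$$\xi^{k+1}\in\operatorname*{arg\,min}_{\xi\in\xi^k+V_k}\ \bigl\{\|F(\xi)\|^2+\delta_3r_k\|\xi-\xi^k\|^2\bigr\}. \tag{17}$$
This requires a bound $\delta_3$. For linear systems we take $\delta_3=0$ and recover GCG.

**Theorem 5.1.** *Assume (1) and $t\ge s+2$, where $t=\infty$ is allowed. From any starting point, the method (17) satisfies*
$$r_{k+2}\le\Bigl(1-\frac1{32(\kappa+h_k)}\Bigr)r_k .$$
*For $0<\varepsilon\le1/2$, it reaches $r_k\le\varepsilon r_0$ within $C(\kappa\log(1/\varepsilon)+h_0)$ iterations, with $C$ absolute.*

*Proof.* Comparison with $\xi=\xi^k$ and stationarity give
$$h_k\|u^k\|^2\le r_k^2-r_{k+1}^2\le\Delta_kr_k^2,\qquad (p^{k+1},A_{k+1}v)=-h_k(u^k,v)\quad(v\in V_k).$$
For $v\in V_k$ we also have
$$r_{k+1}\le\bigl(\|p^k+\alpha A_kv\|^2+h_k\alpha^2\|v\|^2\bigr)^{1/2}+\tfrac12\delta_3\alpha^2\|v\|^2 .$$
So (3) holds with $2h_k$ in place of $h_k$. From (6) and stationarity,
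$$\|w^k\|^2\le\Delta_kr_k^2-2h_k\|u^k\|^2+h_k\|u^k\|^2\le\Delta_kr_k^2 .$$

If $\Delta_k\ge1/(16(\kappa+h_k))$, the asserted estimate follows. Otherwise,
$$(p^{k+1},A_{k+1}w^k)\ge r_{k+1}^2-h_k\|u^k\|r_k\ge\bigl(1-\Delta_k-\sqrt{h_k\Delta_k}\,\bigr)r_k^2\ge\tfrac12r_k^2 .$$
Apply the modified inequality (3) at step $k+1$ to $v=w^k$. It gives
$$\tfrac14\le\Delta_k\Delta_{k+1}(\kappa^2+2h_k)\le\Delta_k\Delta_{k+1}(\kappa+h_k)^2 .$$
Hence $\Delta_{k+1}\ge4/(\kappa+h_k)$, and the estimate follows again.

The residual is therefore halved within $C(\kappa+h_k)$ iterations. Summing over successive halvings completes the proof. □

## 6. Conclusions

Under the hypotheses of Axelsson and Chronopoulos, NGCG attains the optimal order $\kappa$ globally when it keeps two or three directions whose span contains the last two residuals. The untruncated method is equally fast for $h\le1/2$. Above an absolute level of nonlinearity, its worst case has the same order as steepest descent. Between these extremes, the method spanned by the last $t$ residuals has the exact exponent $\gamma_t$ once the nonlinearity is large enough. Regularization replaces $\kappa^2+h_k$ in the original estimate by a constant multiple of $\kappa+h_k$, for every memory with $t\ge s+2$.

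We have counted iterations, with the least squares problems solved exactly. The nonlinear lower bounds use their global minimizers, in dimensions that grow with $\kappa$, and do not cover inner solvers that stop at a local minimizer. For finite $t\ge5$, we have shown the exponent $\gamma_t$ to be attained only when $s=0$. For even $t\ge4$, a logarithmic factor separates the upper and lower bounds.
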